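\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title[Submatrices with the best-bounded inverses]{\bf Submatrices with the best-bounded inverses: real matrices glued from pieces of bounded rank or corank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goreinov, Tyrtyshnikov and Zamarashkin conjectured that a real $n \times k$ matrix with orthonormal columns has a $k \times k$ submatrix whose inverse has norm at most $\sqrt{n}$. We prove this up to a factor depending only on $r$, for all $n$ and $k$, when the column space is built by direct sums and 2-sums from arbitrary real pieces of dimension or codimension at most $r$. The class contains all the conjectured extremal matrices. Its complex counterpart admits no bound of order $\sqrt{n}$ already for $r = 2$.
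\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $n \times k$ matrix with orthonormal columns, and let $A_I$ be its submatrix with the row set $I$, $|I| = k$. The hypothesis of Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ1997} says that $\|A_I^{-1}\|_2^2 \leq n$ for some $I$, whereas a submatrix of maximal volume guarantees only $k(n-k)+1$. The hypothesis is known for $k = 2$ \cite{SP2026}, together with the equality criterion \cite{N2026}, and for $n \leq 7$ \cite{A2026}. Nesterenko \cite{N2025} proved it for the subspaces associated with weighted series-parallel graphs and showed that they attain the bound for all $n > k > 0$. His experiments suggest that there are no other extremal subspaces. Over $\mathbb{C}$, even the order $\sqrt{n}$ is wrong (see the discussion in \cite{S2026}).

Series-parallel subspaces are assembled from lines and hyperplanes by gluing along single coordinates. The same operation, applied to copies of one complex plane in $\mathbb{C}^4$, violates the hypothesis by a power of $n$ (Section \ref{examples}). It is therefore natural to try to refute the real hypothesis by finding suitable real pieces and iterating. We show that pieces of bounded rank or corank, however they are chosen, scaled and arranged, cannot change the order $\sqrt{n}$.

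Call a coordinate $p$ of a subspace $L \subset \R^E$ \emph{proper} if, on $L$, it is not identically zero and is determined by the other coordinates. Consider a finite tree whose nodes $v$ carry subspaces $L_v \subset \R^{E_v}$, called \emph{pieces}, with all coordinates proper. Adjacent pieces share exactly one coordinate, and non-adjacent ones share none. The subspace \emph{glued} from the pieces consists of the vectors on the unshared coordinates which extend to a vector $s$ on $\bigcup E_v$ with $s|_{E_v} \in L_v$ for every $v$. This is the iterated 2-sum of matroid theory. The dimension of the result is $1 + \sum_v (\dim L_v - 1)$, and its coordinates are again proper.

Let $\mathcal{T}_r$ be the class of direct sums of subspaces glued from real pieces, each of dimension or codimension at most $r$. One-coordinate summands are also allowed. Neither the number of pieces nor the number of coordinates in a piece is restricted. Every subspace belongs to $\mathcal{T}_r$ for some $r$, and the series-parallel ones belong to $\mathcal{T}_1$.

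\begin{proposition}\label{pr1}
For every $r$ there is a constant $C_r$ with the following property. For all $n$ and $k$, any real $n \times k$ matrix $A$ with orthonormal columns and column space in $\mathcal{T}_r$ has a $k \times k$ submatrix with
\begin{equation*}
\|A_I^{-1}\|_2^2 \leq C_r \, n.
\end{equation*}
\end{proposition}

The conjectured constant is recovered asymptotically when small glued blocks are substituted for the rows of a two-column matrix. By the \emph{branches} at a piece we mean the parts of the tree attached to its coordinates. An unshared coordinate counts as a branch with one row.

\begin{proposition}\label{pr2}
For every $r$ there are $C_r$ and $\alpha_r > 0$ with the following property. Let the column space of $A$ be glued from real pieces of dimension or codimension at most $r$. Suppose that some piece has dimension or codimension at most two, and that every branch at this piece contains at most $m$ rows. Then for some $I$
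\begin{equation*}
\|A_I^{-1}\|_2^2 \leq \left( 1 + C_r \left( \frac{m}{n} \right)^{\alpha_r} \right) n.
\end{equation*}
\end{proposition}

Proposition \ref{pr1} can be expressed through the matroid of the rows of $A$.

\begin{corollary}\label{co}
If every 3-connected minor of the row matroid of a real matrix $A$ with orthonormal columns has rank or corank at most $r$, then $\|A_I^{-1}\|_2^2 \leq C_r n$ for some $I$. Hence any real family with unbounded $\min_I \|A_I^{-1}\|_2 / \sqrt{n}$ contains 3-connected minors of simultaneously unbounded rank and corank.
\end{corollary}

Indeed, we may assume that the matroid is connected. Suppose the rows split into two sets, each with at least two elements, whose spans meet in a line. Adding a vector of this line to both sets presents the column space as glued from two pieces. Their matroids are connected and isomorphic to minors of the original one \cite[Sections 7.1, 8.3]{O2011}. Repeating the splitting, we arrive at 3-connected pieces.

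We do not prove the hypothesis itself. Our constants come from compactness and are not explicit, and Proposition \ref{pr1} adds nothing for a matrix consisting of a single piece. Its content is the independence of the bound from $k$ and from the tree.

The induction with a tree certificate and a forest certificate is taken from \cite[Section 4]{N2025}. The row weights and their Carath\'eodory reduction appear, for two columns, in Sun's paper \cite{S2026}. Lemma \ref{wl} is a Euclidean version of the width--length inequality for networks \cite{L1979}. The main step is Lemma \ref{local}. It bounds the loss at an arbitrary real piece and charges none of it to the largest branch, which makes the losses summable along trees of any shape.

\section{Proof}

\subsection{Weights}
Let $L \subset \R^E$, and let the coordinates have weights $w_e \in (0,1)$. For $I \subset E$ put
\begin{equation*}
\En_I(s) = \sum_{e \in I} \frac{s_e^2}{w_e}, \qquad Q_I(s) = \En_I(s) - \sum_{e \in E} s_e^2 .
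\end{equation*}
Call $I$ \emph{good} if $|I| = \dim L$ and $Q_I \geq 0$ on $L$. The coordinates of a good set determine a vector of $L$. If $L$ is the column space of $A$ and all weights equal $w$, then $I$ is good exactly when $\|A_I^{-1}\|_2^2 \leq 1/w$.

Now let $L \subset \R^{\{0\} \cup E}$ have an additional proper coordinate $0$, the \emph{terminal}, which is not included in $Q_I$. We say that $L$ \emph{reduces to} $\mu \in (0,1)$ if there are $\gamma > 0$ and $B, F \subset E$ with $|B| = \dim L$, $|F| = \dim L - 1$ such that
\begin{equation}\label{red}
Q_B(s) \geq \gamma (1-\mu) s_0^2, \qquad Q_F(s) \geq -\gamma \mu s_0^2 \qquad \text{for all } s \in L.
\end{equation}
This property is preserved when the terminal is rescaled or $\mu$ is increased. A single row of weight $w$, that is, the subspace $\{ s_0 = s_1 \}$, reduces to $w$ with $\gamma = 1/w$.

We will use two observations.

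\textbf{Duality.} Put $T = \operatorname{diag}(w_e/(1-w_e))$. If $L$ is given by $s_{I^c} = H s_I$, then $I$ is good if and only if $\|H T_I^{1/2}\|_2 \leq 1$. The subspace $L^* = T^{1/2} L^{\perp}$ is given by $s_I = -T_I^{1/2} H^T T_{I^c}^{-1/2} s_{I^c}$. Hence $I$ is good for $L$ if and only if $I^c$ is good for $L^*$.

If there is a terminal, give it the weight $1-\mu$. Then \eqref{red} says that $B$ and $F \cup \{0\}$ are both good after the terminal is multiplied by $\sqrt{\gamma(1-\mu)}$. Thus $L$ reduces to $\mu$ if and only if $L^*$ does.

\textbf{Substitution.} Let branches be attached to the coordinates $e \in E$ of a piece, and let them reduce to $\mu_e$ with the data $\gamma_e, B_e, F_e$. For $I \subset E$, let $\hat{I}$ be the union of the sets $B_e$, $e \in I$, and $F_e$, $e \in E \setminus I$. Summing \eqref{red}, on the glued subspace we get
\begin{equation}\label{subst}
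Q_{\hat{I}}(s) \geq \sum_{e \in I} \gamma_e s_e^2 - \sum_{e \in E} \gamma_e \mu_e s_e^2 .
\end{equation}
The right-hand side is the form $Q_I$ of the piece with weights $\mu_e$ and coordinates multiplied by $\sqrt{\gamma_e \mu_e}$. Also, $|\hat{I}| - |I|$ equals the dimension of the glued subspace minus that of the piece. So a good set of the rescaled piece gives a good set of the glued subspace. If the piece has a terminal and the rescaled piece reduces to $\mu$, then so does the glued subspace.

\subsection{One piece}
Let vectors $a_1, \ldots, a_N$ span a real Euclidean space, and let $b \neq 0$ belong to it. Call $B$ a \emph{tree} if the $a_e$, $e \in B$, form a basis. Define $x^B \in \R^N$ by
\begin{equation*}
b = \sum_{e \in B} x^B_e a_e, \qquad x^B_e = 0 \text{ for } e \notin B .
\end{equation*}
Call $F$ a \emph{forest} if the $a_e$, $e \in F$, together with $b$ form a basis. Put $y^F_e = (a_e, z)$, where $z$ is orthogonal to the $a_e$, $e \in F$, and $(b, z) = 1$. Note that $(x^B, y^F) = 1$ for all $B$ and $F$.

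The next lemma is where it matters that the scalars are real.

\begin{lemma}\label{wl}
For any $\omega_1, \ldots, \omega_N \geq 0$ there are a tree $B$ and a forest $F$ with
\begin{equation*}
\|y^F\|^2 \sum_e \omega_e (x^B_e)^2 \leq \sum_e \omega_e .
\end{equation*}
\end{lemma}

\textbf{Proof.} Consider the game in which one player chooses an index $e$ and the other chooses a tree $B$. The first gains $(x^B_e)^2$, and the second loses $|x^B_e|$. Let $(\lambda, \pi)$ be an equilibrium in mixed strategies \cite{Nash1951}. Put
\begin{equation*}
q_e = \sum_B \pi_B (x^B_e)^2, \qquad q = \max_e q_e > 0, \qquad d = \min_B \sum_e \lambda_e |x^B_e| .
\end{equation*}
Then $q_e = q$ whenever $\lambda_e > 0$, and every tree with $\pi_B > 0$ attains $d$. In particular, $d > 0$.

The minimum of $\sum \lambda_e |x_e|$ over all real solutions of $\sum x_e a_e = b$ is attained at a basic solution, so it equals $d$. By linear programming duality, there is $z$ with $(b,z) = d$ such that $y_e = (a_e, z)$ satisfies $|y_e| \leq \lambda_e$. If $\pi_B > 0$, then $\sum x^B_e y_e = d = \sum \lambda_e |x^B_e|$, and hence $x^B_e y_e \geq 0$ for every $e$.

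Every vector of a real subspace is a sum of vectors of minimal support in that subspace whose nonzero coordinates agree with it in sign \cite{R1969}. Decompose $y$ in this way in the subspace of all vectors $((a_e, z'))_e$. One summand has $(b, z') > 0$. By minimality of its support, the $a_e$ orthogonal to $z'$ span a hyperplane. So this summand is a positive multiple of some $y^F$.

For $\pi_B > 0$ the numbers $x^B_e y^F_e$ are nonnegative with sum one, so the sum of their squares is at most one. Average over $\pi$. Since $q_e = q$ on the support of $y^F$, we get $q \|y^F\|^2 \leq 1$. Finally, the $\pi$-average of $\sum \omega_e (x^B_e)^2$ is at most $q \sum \omega_e$. \qed

\begin{lemma}\label{local}
For all $N$ and $\varepsilon > 0$ there is $\delta \in (0, 1/2]$ with the following property. Let a real subspace have a terminal and at most $N$ other coordinates $1, 2, \ldots$, and put $\ell = \sum_{e \geq 2} w_e$. If
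\begin{equation*}
w_1 + (1+\varepsilon) \ell \leq \mu \leq \delta,
\end{equation*}
then the subspace reduces to $\mu$.
\end{lemma}

\textbf{Proof.} Suppose there is a sequence of counterexamples with $\mu \to 0$. We pass to subsequences freely, and all asymptotic notation refers to the sequence. We may assume that the dimension $k$ and the number $N$ of non-terminal coordinates are fixed. Here $N \geq 2$, since a single row reduces to its weight. After rescaling the terminal, write
\begin{equation*}
s_e = (a_e, z), \qquad s_0 = (b, z), \qquad z \in \R^k,
\end{equation*}
where $\sum a_e a_e^T$ is the identity matrix and $\|b\| = 1$. We may assume that $a_e \to \bar{a}_e$, $b \to \bar{b}$ and $w_e/\mu \to \omega_e$. Bars will refer to the limit system, whose vectors still span $\R^k$.

For $|B| = k$ and $|F| = k-1$ define
\begin{equation*}
R(B) = \inf \{ \rho > 0 : Q_B \geq s_0^2/\rho \}, \qquad
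G(F) = \inf \{ \kappa > 0 : Q_F \geq -\kappa s_0^2 \}.
\end{equation*}
Since \eqref{red} fails, whenever these numbers are finite we have
\begin{equation}\label{fail}
R(B) \, G(F) \geq \frac{\mu}{1-\mu}.
\end{equation}

Let $B$ be a tree of the limit system. Then $\sum_{e \geq 1} s_e^2 \leq O(\mu) \En_B$, and $s_0^2 \leq \En_B \sum w_e (x^B_e)^2$ by Cauchy's inequality. Therefore
\begin{equation*}
R(B) \leq \mu \Big( \sum_e \omega_e (\bar{x}^B_e)^2 + o(1) \Big).
\end{equation*}
Let $F$ be a forest of the limit system. Then $(s_e)_{e \geq 1} = s_0 y^F + s'$ with $\|s'\|^2 \leq O(\mu) \En_F$. Hence $\sum_{e \geq 1} s_e^2 \leq (1+\sqrt{\mu}) \|y^F\|^2 s_0^2 + o(1) \En_F$ and
\begin{equation*}
G(F) \leq \|\bar{y}^F\|^2 + o(1).
\end{equation*}
So \eqref{fail} gives $\|\bar{y}^F\|^2 \sum \omega_e (\bar{x}^B_e)^2 \geq 1$ for all such $B$ and $F$. By Lemma \ref{wl}, $\sum \omega_e \geq 1$. Since also $\omega_1 + (1+\varepsilon) \sum_{e \geq 2} \omega_e \leq 1$, we conclude that $\omega = (1, 0, \ldots, 0)$.

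It follows that every tree of the limit system contains the index $1$. Call the other indices \emph{light}. The light vectors $\bar{a}_e$ span a hyperplane $V$, and $\bar{b} = \beta \bar{a}_1 + f$ with $f \in V$. Since $\bar{x}^B_1 = \beta$ for all trees, we have $\beta \neq 0$ and
\begin{equation}\label{cuts}
\|\bar{y}^F\|^2 \geq \beta^{-2} \quad \text{for every forest of the limit system.}
\end{equation}

Put $t = w_1/(1-w_1)$ and $\nu = \ell/t$. Then $t \to 0$ and $\nu \to 0$. Assume that $w_e/\ell \to \theta_e$ for light $e$, so that $\sum \theta_e = 1$. Inequality \eqref{fail} implies
\begin{equation}\label{fail2}
R(B) \, G(F) \geq t \, \big( 1 + (1+\varepsilon) \nu \big).
\end{equation}
We will contradict it by computing the terms of order $\nu$.

Let $J$ be a \emph{light basis}, that is, a set of light indices whose vectors $\bar{a}_e$ form a basis of $V$. Denote the light part of $s$ by $\tilde{s}$. Expressing all coordinates through those in $J \cup \{1\}$, we get
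\begin{equation}\label{coord}
s_0 = g_J s_1 + \sum_{e \in J} \xi^J_e s_e, \qquad \tilde{s} = s_1 \eta^J + s' .
\end{equation}
Here $g_J \to \beta$, and $\xi^J$ tends to the vector $\bar{\xi}^J$ of coefficients of $f$ in the basis $J$, extended by zeros. The vector $\eta^J$ vanishes on $J$ and tends to zero. The vector $s'$ depends linearly on $(s_e)_{e \in J}$ with bounded coefficients. In particular, $\|s'\|^2 \leq O(\ell) \En_J$.

Put $d_J = (1+\sqrt{\ell}) \|\eta^J\|^2$. Then $\|\tilde{s}\|^2 \leq d_J s_1^2 + o(1) \En_J$, whence
\begin{equation*}
\begin{split}
Q_{J \cup \{1\}} &\geq (1/t - d_J) s_1^2 + (1-o(1)) \En_J, \\
Q_J &\geq -(1 + d_J) s_1^2 + \En_J/2 .
\end{split}
\end{equation*}
With $\rho_J = \sum_{e \in J} w_e (\xi^J_e)^2$, the first inequality and Cauchy's inequality give
\begin{equation*}
R(J \cup \{1\}) \leq \frac{g_J^2 \, t}{1 - t d_J} + (1+o(1)) \rho_J .
\end{equation*}
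For the second, use $g_J^2 s_1^2 \leq (1/\kappa + 2\rho_J)(\kappa s_0^2 + \En_J/2)$ and choose $\kappa$ so that the first factor equals $g_J^2/(1+d_J)$. This gives
\begin{equation*}
G(J) \leq \frac{1 + d_J}{g_J^2 - 2 \rho_J (1+d_J)} .
\end{equation*}

Fix a light basis $J_0$ and put $\Delta = \|\eta^{J_0}\|^2$. Apply \eqref{coord} to the vector with $s_1 = 1$ that vanishes on $J_0$. For every light basis $J$ this yields
\begin{equation}\label{gain}
g_{J_0} - g_J = (\xi^J, \eta^{J_0}), \qquad \|\eta^J\|^2 = O(\Delta).
\end{equation}
Put $\sigma(J) = \beta^{-2} \sum \theta_e (\bar{\xi}^J_e)^2$. Since $\rho_J = \ell (\beta^2 \sigma(J) + o(1))$ and $\ell = o(\nu)$, the two estimates become
\begin{equation}\label{RG}
\begin{split}
R(J \cup \{1\}) &\leq g_J^2 \, t \, \big( 1 + \nu \sigma(J) + o(\nu + \Delta) \big), \\
G(J) &\leq g_J^{-2} \big( 1 + \|\eta^J\|^2 + o(\nu + \Delta) \big).
\end{split}
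\end{equation}

Suppose that a set $X$ of light indices contains the supports of all $\bar{\xi}^J$. Then
\begin{equation}\label{series}
\min_J \sigma(J) \leq \theta(X) := \sum_{e \in X} \theta_e .
\end{equation}
For $f = 0$ this is trivial. Otherwise apply Lemma \ref{wl} in $V$ to the light vectors $\bar{a}_e$ and to $f$, with weights $\theta_e$ on $X$ and zero elsewhere. Adding the index $1$ to a forest of this system gives a forest of the whole limit system with the same norm of $y$. So \eqref{series} follows from \eqref{cuts}.

Passing to a subsequence, we have one of two cases.

\textbf{Case A.} $\Delta = o(\nu)$.

By \eqref{series}, some $J$ has $\sigma(J) \leq 1$. Then \eqref{RG} gives $R(J \cup \{1\}) G(J) \leq t(1 + \nu + o(\nu))$, contrary to \eqref{fail2}.

\textbf{Case B.} $\Delta \geq c \nu$ for a constant $c > 0$.

Take $h = \sqrt{\Delta} \, s_1$ and $s_i$, $i \in J_0$, as variables on the subspace, and assume that $\eta^{J_0}/\sqrt{\Delta} \to u$. In these variables the light coordinates converge to the linear forms
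\begin{equation}\label{second}
u_e h + \sum_{i \in J_0} c_{ei} s_i, \qquad \text{where } \bar{a}_e = \sum_{i \in J_0} c_{ei} \bar{a}_i .
\end{equation}
The unit vector $u$ vanishes on $J_0$, so these forms span all forms in the $k$ variables. Consider them as a second system of vectors, with $h$ in the role of $b$. Its forests are exactly the light bases $J$, and their $y$-vectors are $u^J = \lim \eta^J/\sqrt{\Delta}$. For a tree $B$ of the second system, denote the $x$-vector by $\hat{x}^B$ and put $\hat{\sigma}(B) = \sum \theta_e (\hat{x}^B_e)^2$.

For such a tree,
\begin{equation*}
\Delta s_1^2 = h^2 \leq \ell \, (\hat{\sigma}(B) + o(1)) \En_B, \qquad \|\tilde{s}\|^2 \leq O(\ell) \En_B .
\end{equation*}
As $\ell/\Delta \leq t/c \to 0$, we get $Q_B \geq (1-o(1)) \En_B$. Moreover, $s_0 = g_{J_0} s_1 + O(\|\tilde{s}\|)$ and $\Delta \to 0$, so
\begin{equation*}
R(B) \leq \frac{\ell}{\Delta} \big( \beta^2 \hat{\sigma}(B) + o(1) \big).
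\end{equation*}
Since $G(J_0) \leq \beta^{-2} + o(1)$, inequality \eqref{fail2} forces
\begin{equation}\label{shunt}
\Delta \leq \nu \, (\hat{\sigma}(B) + o(1)) \quad \text{for every tree of the second system.}
\end{equation}
Thus $\Delta$ and $\nu$ have the same order.

Now apply \eqref{fail2} and \eqref{RG} to the pairs $(J \cup \{1\}, J_0)$ and $(J_0 \cup \{1\}, J)$. We get $g_J - g_{J_0} = O(\nu) = o(\sqrt{\Delta})$. By \eqref{gain},
\begin{equation}\label{orth}
(\bar{\xi}^J, u) = 0 \quad \text{for every light basis } J.
\end{equation}

Let us deduce that the light indices split into two independent parts. Join $i \in J_0$ to a light index $j \notin J_0$ if $c_{ji} \neq 0$. Let $X$ be the set of vertices reachable in this graph from the support of $\bar{\xi}^{J_0}$, and let $Y$ consist of the remaining light indices. We claim that $u$ vanishes on $X$.

Otherwise take a shortest path $i_1, j_1, \ldots, i_p, j_p$ from the support of $\bar{\xi}^{J_0}$ to the support of $u$. It has no chords and meets these supports only at its respective ends. The matrix of coefficients $c_{ji}$ with both indices on the path is therefore bidiagonal with nonzero diagonal. So replacing $i_1, \ldots, i_p$ in $J_0$ by $j_1, \ldots, j_p$ gives a light basis $J$. Comparing the coefficients of $\bar{a}_{i_q}$ in the two expansions of $f$, we find
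\begin{equation*}
\bar{\xi}^J_{j_1} c_{j_1 i_1} = \bar{\xi}^{J_0}_{i_1} \neq 0, \qquad
\bar{\xi}^J_{j_{q-1}} c_{j_{q-1} i_q} + \bar{\xi}^J_{j_q} c_{j_q i_q} = 0 \quad (1 < q \leq p).
\end{equation*}
Hence $(\bar{\xi}^J, u) = \bar{\xi}^J_{j_p} u_{j_p} \neq 0$, contrary to \eqref{orth}. This proves the claim.

By construction, $V$ is the direct sum of the spans of the $\bar{a}_e$ over $X$ and over $Y$, and $f$ lies in the first span. So $\bar{\xi}^J$ is supported on $X$ and depends only on $J \cap X$. The forms \eqref{second} with $e \in X$ involve only the variables $s_i$, $i \in J_0 \cap X$. Those with $e \in Y$ involve only $h$ and $s_i$, $i \in J_0 \cap Y$. So $\hat{x}^B$ and $u^J$ are supported on $Y$, and $u^J$ depends only on $J \cap Y$.

By \eqref{series}, some light basis $J_1$ has $\sigma(J_1) \leq \theta(X)$. Apply Lemma \ref{wl} to the second system with weights $\theta_e$ on $Y$ and zero on $X$. It gives $B$ and $J_2$ with $\hat{\sigma}(B) \|u^{J_2}\|^2 \leq \theta(Y)$. The set $J = (J_1 \cap X) \cup (J_2 \cap Y)$ is a light basis, and by \eqref{shunt}
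\begin{equation*}
\nu \sigma(J) + \|\eta^J\|^2 \leq \nu \theta(X) + \nu \theta(Y) + o(\nu) = \nu + o(\nu).
\end{equation*}
Again \eqref{RG} gives $R(J \cup \{1\}) G(J) \leq t(1 + \nu + o(\nu))$, contrary to \eqref{fail2}. \qed

\medskip

Next we obtain a rate and remove the bound on the number of coordinates.

\begin{lemma}\label{rate}
For every $r$ there are $K \geq 2$ and $\alpha \in (0,1]$ such that a real subspace with a terminal, of dimension or codimension at most $r$, reduces to $\mu$ whenever
\begin{equation*}
K \mu^{\alpha} \leq 1 \qquad \text{and} \qquad w_1 + (1 + K \mu^{\alpha}) \sum_{e \geq 2} w_e \leq \mu .
\end{equation*}
\end{lemma}

\textbf{Proof.} Put $N = 1 + r(r+1)/2$. For this $N$, the conclusion of Lemma \ref{local} is a first-order statement about the real numbers $\varepsilon$ and $\delta$. By the Tarski--Seidenberg theorem, the supremum $\delta(\varepsilon)$ of the admissible $\delta \leq 1/2$ is a semialgebraic function. It is positive and nondecreasing. A semialgebraic function of one variable grows at most polynomially at infinity \cite[Proposition 2.6.1]{BCR1998}. Applying this to $1/\delta$ as a function of $1/\varepsilon$, we find $K \geq 2$ and $\alpha \in (0,1]$ with $\delta(\varepsilon) > (\varepsilon/K)^{1/\alpha}$ for $0 < \varepsilon \leq 1$. The choice $\varepsilon = K\mu^{\alpha}$ proves the lemma when there are at most $N$ non-terminal coordinates.

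In general, by duality we may assume that the dimension $k$ is at most $r$. Write $s_e = \sqrt{w_e} \, (v_e, z)$ with $z \in \R^k$, so that
\begin{equation*}
Q_I = \sum_{e \in I} (v_e, z)^2 - \sum_e w_e (v_e, z)^2 .
\end{equation*}
If there are more than $r(r+1)/2$ indices $e \geq 2$, then $\sum_{e \geq 2} \lambda_e v_e v_e^T = 0$ for some $\lambda \neq 0$ with $\sum \lambda_e \leq 0$. Keep the $v_e$ fixed and move the weights in the direction $\lambda$ until one of them vanishes. Discard the coordinates of weight zero. The sum $\sum_{e \geq 2} w_e$ does not increase. The remaining $v_e$ still span $\R^k$, and $Q_I$ is unchanged for every set $I$ of remaining indices. Repeating this step leaves at most $N$ coordinates. \qed

\subsection{Gluing}
With $K$ and $\alpha$ from Lemma \ref{rate}, put
\begin{equation*}
M = \frac{4K}{1 - 2^{-\alpha}}, \qquad \varphi(\tau) = \tau (1 + M \tau^{\alpha}).
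\end{equation*}
If $M\tau^{\alpha} \leq 1$, then $\varphi(\tau) \leq 2\tau$ and
\begin{equation}\label{small}
K \varphi(\tau)^{\alpha} \leq 2K \tau^{\alpha} \leq 1 .
\end{equation}
In particular, $\varphi(\tau) \leq 1/2$.

\begin{lemma}\label{branch}
Let a subspace be glued from real pieces of dimension or codimension at most $r$. Choose one of its coordinates as the terminal, and let the others have total weight $\tau$ with $M\tau^{\alpha} \leq 1$. Then the subspace reduces to $\varphi(\tau)$.
\end{lemma}

\textbf{Proof.} Use induction on the number of pieces. Consider the piece containing the terminal, and let $\tau_1 \geq \tau_2 \geq \ldots$ be the total weights of the branches at its other coordinates. Each branch reduces to $\varphi(\tau_e)$, either by induction or because it is a single row. We have $\varphi(\tau_1) \leq \tau_1 (1 + M\tau^{\alpha})$. For $e \geq 2$ we have $\tau_e \leq \tau/2$, and \eqref{small} gives
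\begin{equation*}
\begin{split}
(1 + K \varphi(\tau)^{\alpha}) \, \varphi(\tau_e)
&\leq \tau_e (1 + 2K\tau^{\alpha})(1 + 2^{-\alpha} M \tau^{\alpha}) \\
&\leq \tau_e \big( 1 + (4K + 2^{-\alpha} M) \tau^{\alpha} \big) = \tau_e (1 + M\tau^{\alpha}).
\end{split}
\end{equation*}
Summing over $e$, we see that Lemma \ref{rate} applies to any rescaling of the piece, with weights $\varphi(\tau_e)$ and $\mu = \varphi(\tau)$. Substitution \eqref{subst} completes the step. \qed

\medskip

\textbf{Proof of Proposition \ref{pr1}.} Direct summands can be treated separately, and the one-coordinate summands are trivial. So assume that the column space is glued from pieces. Give every row the weight $w = M^{-1/\alpha}/n \leq 1/2$, and choose one row as the terminal. By Lemma \ref{branch}, \eqref{red} holds with some $\mu \leq 1/2$. If $\gamma(1-\mu) \geq 1$, then $B$ is good. Otherwise $\gamma \mu < 1 \leq 1/w - 1$, and $F \cup \{0\}$ is good. In both cases
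\begin{equation}\label{const}
\|A_I^{-1}\|_2^2 \leq M^{1/\alpha} n .
\end{equation}
\qed

\textbf{Proof of Proposition \ref{pr2}.} Put $\varepsilon = M (m/n)^{\alpha}$. If $\varepsilon > 1$, the claim follows from \eqref{const} with $\alpha_r = \alpha$ and $C_r = M^{1 + 1/\alpha}$. Otherwise give every row the weight $w = 1/((1+\varepsilon)n)$. By Lemma \ref{branch}, a branch with $m_e \leq m$ rows reduces to $\varphi(w m_e) \leq m_e/n$. These numbers have sum at most one.

Every real subspace of dimension one or two, with weights in $(0,1)$ of sum at most one, has a good set. For a line this follows by averaging, and for a plane it is \cite[Theorem 1.1]{S2026}. By duality, the same holds in codimension one or two. Apply this to the rescaled distinguished piece and use \eqref{subst}. We obtain $\|A_I^{-1}\|_2^2 \leq (1+\varepsilon) n$. \qed

\section{Two examples}\label{examples}

Let several subspaces be glued by identifying their terminals. By counting dimensions, the rows of a nonsingular submatrix $A_I$ form a tree $B$ in one of the subspaces and forests $F_j$ in the others. Take the vector that equals $x^B/\|x^B\|$ on $B$, conjugated in the complex case, and vanishes on all $F_j$. It shows that
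\begin{equation}\label{lower}
\|A_I^{-1}\|_2^2 \geq 1 + \|x^B\|^2 \sum_j \|y^{F_j}\|^2 .
\end{equation}

The first example shows that the known failure of the complex hypothesis occurs already with two-dimensional pieces. Let
\begin{equation*}
L_1 = \{ (z, \; z', \; z - z', \; z - e^{i\pi/3} z') \} \subset \mathbb{C}^4,
\end{equation*}
with the first coordinate as the terminal. Any two coordinates determine the other two, with coefficients of modulus one. Define $L_{h+1}$ by attaching copies of $L_h$ to the last three coordinates of $L_1$. A tree of $L_{h+1}$ consists of trees in two copies and a forest in the third. A forest consists of a tree in one copy and forests in the other two. Hence $\|x^B\|^2 = \|y^F\|^2 = 2^h$ for all trees and forests of $L_h$. Glue two copies of $L_h$ along their terminals. Then $n = 2 \cdot 3^h$, and \eqref{lower} gives
\begin{equation*}
\|A_I^{-1}\|_2^2 > 4^h = (n/2)^{\log_3 4} \quad \text{for every nonsingular } A_I .
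\end{equation*}

The second example shows that the constant in Proposition \ref{pr2} is approached outside the series-parallel class. Let $\phi$ be the golden ratio. Consider the three-dimensional piece with terminal $z_1 - z_4$ and five other coordinates $\sqrt{c_{ij}} \, (z_i - z_j)$, where
\begin{equation*}
c_{13} = c_{24} = 1, \qquad c_{23} = \phi, \qquad c_{12} = c_{34} = \phi^2 .
\end{equation*}
Its matroid is that of the complete graph on four vertices. Here $\|x^B\|^2$ is the sum of $1/c_{ij}$ along a path from $1$ to $4$, which is at least $1 + \phi^{-2}$. Likewise, $\|y^F\|^2$ is the sum of $c_{ij}$ over a cut separating $1$ from $4$, which is at least $1 + \phi^2$. The product of these bounds is $5$. Identify the terminals of $n/5$ copies, that is, attach them to the line spanned by the all-ones vector. By \eqref{lower} and Proposition \ref{pr2},
\begin{equation*}
n - 4 \leq \min_I \|A_I^{-1}\|_2^2 \leq (1 + o(1)) \, n .
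\end{equation*}

\end{document}
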